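# Optimal Randomization in Decision-Theoretic Learning-Augmented Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Angelopoulos, Dürr and Melidi proposed to rank $r$-robust algorithms with predictions by their weighted maximum distance from an ideal algorithm. They minimized this distance over deterministic algorithms for ski rental, one-max search and contract scheduling. We solve all three problems over randomized algorithms, for arbitrary weight functions, while keeping every run $r$-robust. We also determine the largest factor by which randomization can reduce the distance. For ski rental we find it for every $r>2$, and it tends to $4$ as $r$ grows. For one-max search it is $2$, and for contract scheduling it is $\ln 2/(1-\ln 2)\approx 2.259$.

## 1 Introduction

An online algorithm with a prediction is usually judged by its *consistency* and its *robustness*, that is, by its performance when the prediction is exact and when it is adversarial [15, 17]. These two numbers say little about intermediate errors. An algorithm with an optimal tradeoff between them may deteriorate under an arbitrarily small error [9], and two such algorithms may have incomparable performance curves [6].

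Angelopoulos, Dürr and Melidi [1] introduced measures that compare entire curves. The first is the *weighted maximum distance* from an ideal algorithm, which knows the input but obeys the same robustness requirement. Minimizing it is a zero-sum game between the algorithm and an adversary, and [1] studies the pure strategies of this game. This leaves a natural question: *what is the smallest distance attainable by a randomized algorithm that is $r$-robust in every run, and how far can it be from the deterministic optimum?*

**The three problems.** In *ski rental*, one decides when to stop renting and buy. Theorem 2 of [1] concerns the computation of the best deterministic buying time, for weights that increase up to the prediction and decrease after it. We call such weights *bitonic*. In *one-max search*, one accepts a single price from a sequence. Theorem 5 of [1] treats uniform weights, and the weighted game is solved there only in a linear example. In *contract scheduling*, one runs computations of increasing length until an interruption occurs. Theorem 9 of [1] selects the best deterministic doubling schedule.

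### 1.1 Contributions

We strengthen these three theorems, with the same benchmark and the same worst-case guarantee.

**Optimal algorithms.** For ski rental, we give an exact formula for the optimal distance under any weight function. We also give an algorithm that comes within $\varepsilon$ of it, in time linear in the number of monotone pieces of the weight (Theorem 2). For the other two problems, we describe the optimal distribution explicitly, for any weight function (Theorems 5 and 6).

**The gain of randomization.** We determine the supremum, over all weight functions, of the ratio between the deterministic and the randomized optimum. Our main result is the one for ski rental (Theorem 4).

| Problem | Exact gain | Gain with bitonic weights |
|---|---|---|
| Ski rental, $L=r-1-\frac1{r-1}\ge 1$ | $4-e^{1-L}$ | at least $e+1-e^{1-L}$ |
| One-max search | $2$ | $2$ |
| Contract scheduling | $\ln2/(1-\ln2)$ | $\ln2/(1-\ln2)$ |

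The improvement is substantial even for uniform weights. For ski rental with $r=5$, the optimal distance falls from $1$ to about $0.473$. For contract scheduling, it falls from $2$ to about $0.885$.

Section 2 presents the model, and Sections 3–5 treat the three problems. Proofs are in the appendix.

**Other related work.** Robustness in every run is the *pure tail constraint* of Dinitz et al. [8], studied further in [5]. These works optimize the expected competitive ratio without predictions. Randomized algorithms with predictions have been designed for smoothness [6, 18], prediction-specific tradeoffs [13] and distributional advice [12]. They do not optimize the distance from the ideal. Mastin et al. [16] study randomized minmax regret in combinatorial optimization.

Several of our tools have precedents. The exponential equalizing strategies for ski rental are classical [11], and the principle of buying as early as a cost bound permits appears in [14]. Banerjee et al. [4] use the exponential horizon to obtain a necessary condition on cost curves, and realize small perturbations of the classical curve. Our stack procedure is modeled on Graham's scan [10]. Testing a performance profile and then applying binary search is the approach of Elenter et al. [9] for one-way trading. The feasibility test in Theorem 5 is an analogue of theirs for the expected ratio. Uniformly shifted geometric schedules appear in [2].

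## 2 Decision-Theoretic Models

### 2.1 Distance-Based Analysis

Let $x$ be the true value of the predicted quantity, and let $y$ be the prediction. Let $\mathcal A_r$ be the class of deterministic $r$-robust algorithms considered in [1], which we recall for each problem below. We write $\mathrm{pr}(A,x)$ for the performance ratio of $A$ at $x$. The ideal ratio is $\mathrm{pr}(I_r,x)=\min_{A\in\mathcal A_r}\mathrm{pr}(A,x)$.

A *randomized algorithm* is a probability distribution $\nu$ on $\mathcal A_r$, and the adversary is oblivious. A *weight* is any function $w$ with values in $[0,1]$. It may depend on $y$, and it vanishes outside the range of the prediction. Define
$$
\mathrm{gap}_\nu(x)=\mathbb E_{A\sim\nu}[\mathrm{pr}(A,x)]-\mathrm{pr}(I_r,x),
\qquad
d_{\max}(\nu)=\sup_x\, w(x)\,\mathrm{gap}_\nu(x).
$$
For a deterministic algorithm, this is the objective applied in [1] to the three problems. Let $d_{\rm det}$ and $d_{\rm rand}$ be its infima over deterministic and randomized algorithms. The *gain* is the least $\Gamma$ such that $d_{\rm det}\le\Gamma\, d_{\rm rand}$ for every $w$.

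For profit problems, one could instead divide the optimum by the expected profit. By Jensen's inequality, the distance guarantees of our algorithms also hold under that convention. Our optimality claims refer to the expected ratio.

### 2.2 Average Distance and Risk

The other measures of [1] are the average distance and the $\alpha$-consistency, which is based on the conditional value-at-risk (CVaR; see also [7]). The following observation explains our focus on the maximum distance.

**Remark 1.** Randomizing over $\mathcal A_r$ improves neither of these measures. The average distance is linear in $\nu$. For a fixed input distribution, the CVaR of the cost is $\inf_t\mathbb E[t+(\text{cost}-t)^+/(1-\alpha)]$. Moving the infimum inside the expectation over $\nu$ shows that a mixture cannot beat all of its components. Profits are symmetric, and in all three problems the worst-case input distribution does not depend on the algorithm.

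## 3 Ski Rental

Let $b$ be the buying cost and let $r>2$. An algorithm is $r$-robust exactly when it buys at a time in $[b/(r-1),\,b(r-1)]$. Put
$$
a=\frac1{r-1},\qquad L=r-1-a,\qquad m=\min\{L,1\}.
$$
Before time $ab$, all these algorithms coincide with the ideal. We therefore measure time and cost in units of $b$, and subtract $a$ from both. A threshold is then a number $T\in[0,L]$. Its cost at horizon $x\ge0$, and the ideal cost, are
$$
A_T(x)=\begin{cases}x,&x<T,\\ T+1,&x\ge T,\end{cases}
\qquad
I(x)=\begin{cases}x,&x<m,\\ 1,&x\ge m.\end{cases}
$$
Let $v(x)=w(b(x+a))/\min\{x+a,1\}$. All horizons $x\ge L$ give the same costs, so we merge them into $L$ and replace $v(L)$ by $\sup_{x\ge L}v(x)$.

*Objective:* Find a distribution $\nu$ on $[0,L]$ that minimizes
$$
d_{\max}(\nu)=\sup_{x\in[0,L]}v(x)\big(\mathbb E_{T\sim\nu}[A_T(x)]-I(x)\big).
$$

### 3.1 The Optimal Distance

We first describe the strategies that suffice for the adversary. Take $k\ge0$ and points $0=q_0<q_1<\dots<q_k<L$ with $h_i=q_i-q_{i-1}<1$. A *chain* is a random horizon $\xi>0$ of the following form. For $1\le i\le k$, conditioned on $\xi>q_{i-1}$, it equals $q_i$ with probability $h_i$ and exceeds $q_i$ otherwise. Conditioned on $\xi>q_k$, one of the following holds:

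- **(a)** $\xi$ equals a fixed $x$ with $\min\{q_k+1,L\}\le x\le L$.
- **(b)** $\xi$ has mean $q_k+1$ and takes values in $\{q,x\}$, where $q_k<q<q_k+1\le x<\min\{q+1,L\}$.

**Theorem 2 (Appendix A.1).** *For every weight function,*
$$
d_{\rm rand}=\sup_{\text{chains }\xi}\ \frac{1-\mathbb E[I(\xi)]}{\mathbb E[1/v(\xi)]},\tag{1}
$$
*where a fraction with infinite denominator is $0$. If $w$ has $n$ monotone pieces and $0<\varepsilon\le1/2$, then a distribution of distance at most $d_{\rm rand}+\varepsilon$ can be computed in time $O(n+\frac r\varepsilon\log\frac1\varepsilon)$.*

The time bound counts arithmetic operations. It assumes that, on a subinterval of a monotone piece, one can find in constant time the supremum of $w$ and a point attaining it up to a prescribed relative error.

The intuition is as follows. Against a chain, no threshold is better than buying immediately, which costs $1$. This gives the lower bound. The algorithm buys as early as the target distance allows, and withdraws recent purchases when they conflict with a later horizon. If it gets stuck, its tight constraints form a chain.

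For uniform weights, the deterministic optimum is $1$ [1, Section 3.1]. The randomized optimum also has a closed form.

**Corollary 3 (Appendix A.2).** *If $w\equiv1$ and $r\ge(3+\sqrt5)/2$, equivalently $L\ge1$, then*
$$
d_{\rm rand}=\frac1{(1+a)e-e^{a}}<\frac1{e-1}.
$$

### 3.2 The Gain of Randomization

Define $g:[0,1]\to[0,2]$ as follows. For $x\le\ln2$, let $g(x)=e^x-1$. For $x\ge\ln 2$, let $g(x)=1+\beta$, where $\beta\in[0,1]$ is the unique solution of $\beta+\ln(2-\beta)=x$.

**Theorem 4 (Appendix A.3).** *For every $r>2$, the gain for ski rental is exactly*
$$
\kappa=\begin{cases}1+g(L)/L,&L<1,\\[2pt] 4-e^{1-L},&L\ge1.\end{cases}
$$
*Moreover, for every $\nu$ and $K>\kappa$, a single threshold $T$ satisfies $\mathrm{gap}_T(x)\le K\,\mathrm{gap}_\nu(x)$ for all $x$. There is a bitonic weight for which $d_{\rm det}/d_{\rm rand}$ is at least $1+(e^L-1)/L$ if $L<1$, and at least $e+1-e^{1-L}$ if $L\ge1$.*

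Thus bitonic weights attain the gain when $L\le\ln2$, and come within $3-e<0.29$ of it when $L\ge1$. For $r=5$, the gain is about $3.94$, and a bitonic weight gives at least $3.65$.

For some intuition behind the constant $4$, scale $\nu$ to total mass $K$, and suppose that every threshold is worse than the scaled measure at some horizon. Split the mass using the identity $1=(1-T)^++\min\{T,1\}$. The thresholds below $1$ force the first part to be at most $2$, and those above $1$ force the second to be at most $2-e^{1-L}$.

## 4 One-Max Search

Prices lie in $[1,M]$, and $\sqrt M<r<M$. The $r$-robust thresholds form the interval $[t_1,t_2]$, where $t_1=M/r$ and $t_2=r$. As in [1], we evaluate a threshold $T$ on the worst-case sequence with maximum price $x$. Its profit $A_T(x)$ is $T$ if $T\le x$, and $1$ otherwise. All gaps vanish for $x<t_1$. For $x\ge t_1$, the ideal profit is $\min\{x,t_2\}$.

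*Objective:* Find a distribution on $[t_1,t_2]$ of minimum distance.

For $d\ge0$ and $x\in[t_1,M]$, define
$$
\Phi_d(x)=\sup_{t_1\le z\le x}\Big(1-\frac1{\min\{z,t_2\}}-\frac d{z\,w(z)}\Big)^+,
\qquad
P(d)=\int_{t_1}^{t_2}\frac{\Phi_d(x)}{(x-1)^2}\,dx+\frac{t_2\,\Phi_d(M)}{t_2-1},
$$
where terms with $w(z)=0$ are $0$. Let $\Psi_d(x)$ equal $0$ for $x<t_1$, the right limit $\Phi_d(x^+)$ for $t_1\le x<t_2$, and $\Phi_d(M)$ for $x\ge t_2$.

**Theorem 5 (Appendix B).** *For every weight function, $d_{\rm rand}=\min\{d\ge0:P(d)\le1\}$. For this $d$, an optimal distribution is $\frac t{t-1}\,\mathrm d\Psi_d(t)$, with any remaining probability placed at $t_2$. The gain is exactly $2$, even if only bitonic weights are allowed.*

Informally, $P(d)$ is the least probability mass that keeps the distance at most $d$. The upper bound on the gain comes from replacing a random threshold by its median.

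## 5 Contract Scheduling

Here $r=4$, and $\mathcal A_r$ consists of the bi-infinite doubling schedules. The schedule with parameter $\lambda\in[1,2)$ completes contracts at the times $\lambda2^i$, $i\in\mathbb Z$. The contract that ends at time $c$ has length $c/2$. If $c_\lambda(x)$ is the last completion time not exceeding the interruption time $x$, then the performance ratio is $2x/c_\lambda(x)$. The ideal ratio is $2$.

*Objective:* Find a distribution of $\lambda$ of minimum distance.

For $w\not\equiv0$ and $d\ge0$, define
$$
Y_d(x)=\inf\Big\{\frac{2^i}{z}\Big(1+\frac d{2w(z)}\Big):\ i\in\mathbb Z,\ 0<z\le2^ix,\ w(z)>0\Big\},
\qquad
Q(d)=\int_1^2Y_d(x)\,dx.
$$

**Theorem 6 (Appendix C).** *For every nonzero weight function, $d_{\rm rand}=\min\{d\ge0:Q(d)\ge1\}$. For this $d$, an optimal distribution on $[1,2)$ is $-\lambda\,\mathrm dY(\lambda)$, where $Y(x)=Y_d(x^+)/Q(d)$. The gain is exactly $\ln2/(1-\ln2)$, and it is attained by $w\equiv1$.*

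For unit weights on $[(1-\delta)y,(1+\delta)y]$, the deterministic optimum is the $\delta$-tolerant schedule of [3], as shown in [1, Appendix C]. If $\delta\le1/3$, its worst ratio on this range is $2q$, where $q=(1+\delta)/(1-\delta)$. Randomization improves on it for every positive tolerance.

**Corollary 7 (Appendix C).** *For $0<\delta\le1/3$, the optimal worst expected ratio on this range is*
$$
\frac{2q}{q\ln q-q+2}<2q.
$$

## 6 Conclusion

We found the optimal weighted maximum distance, and the exact gain of randomization, for the three problems of [1]. For ski rental with $L>\ln2$, the gain restricted to bitonic weights lies between the two bounds of Theorem 4, and its exact value remains open. Other directions are contract scheduling with $r>4$, and algorithms that are robust only in expectation.

# Appendix

## A Details from Section 3

### A.1 Proof of Theorem 2

It is convenient to break ties in favor of the algorithm. Let $\bar A_T(x)=A_T(x)$, except that $\bar A_T(T)=T$ when $T<L$. Then $I\le\bar A_T\le A_T$, and $\bar A_T$ is nondecreasing.

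**Lemma 8.** *For every chain $\xi$ and every $T\in[0,L]$, we have $\mathbb E[\bar A_T(\xi)]\ge1$.*

*Proof.* The expectation equals
$$
f(T)=\mathbb E[\min\{T,\xi\}]+\Pr[\xi>T\text{ or }\xi=L].
$$
This function is right-continuous and can decrease only at atoms of $\xi$ below $L$. It therefore suffices to check $0$ and these atoms. We have $f(0)=1$ and
$$
f(q_i)-f(q_{i-1})=h_i\Pr[\xi>q_{i-1}]-\Pr[\xi=q_i]=0.
$$
In case (a) with $x<L$, and in case (b),
$$
f(x)-f(q_k)=\Pr[\xi>q_k]\,\big(\mathbb E[\xi\mid\xi>q_k]-q_k-1\big)\ge0.
$$
In case (b), also $f(q)-f(x)=\Pr[\xi=x]\,(1+q-x)\ge0$. ∎

**Lemma 9.** *Let $X\subset(0,L]$ be a sorted finite set containing $L$, and let $U:X\to(0,\infty]$ satisfy $U\ge I$. In time $O(|X|)$, Algorithm 1 returns either a random threshold $T<L$ with $\mathbb E[\bar A_T(x)]\le U(x)$ for all $x\in X$, or a chain $\xi$ supported on $X$ with $\mathbb E[U(\xi)]<1$.*

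**Algorithm 1.** First delete each $x\in X$ for which some later $x'\in X$ has $U(x')\le U(x)$. Maintain a stack of triples $(q_i,s_i,B_i)$, $0\le i\le k$, starting with $k=0$ and $(q_0,s_0,B_0)=(0,1,1)$. For $i\ge1$, write
$$
\ell_i(z)=B_{i-1}-s_i(1+q_{i-1}-z).
$$
Process the remaining $x\in X$ in increasing order:

1. If $B_k\le U(x)$, return the threshold $T\in\{q_0,\dots,q_k\}$ with $\Pr[T\ge q_i]=s_i$.
2. If $x=L$ or $x\ge q_k+1$, return the chain of type (a) with points $q_1,\dots,q_k$ and final value $x$.
3. While $k\ge1$ and $\ell_k(x)>U(x)$:
   - if $x\ge q_{k-1}+1$, return the chain of type (b) with points $q_1,\dots,q_{k-1}$ and final values $q_k,x$;
   - otherwise pop the stack.
4. Set $s=(B_k-U(x))/(1+q_k-x)$ and push $(x,\ s,\ B_k+s(x-q_k))$.

*Proof of Lemma 9.* Costs are nondecreasing in the horizon, so the deleted constraints are redundant. After deletion, $U$ is increasing. Deletion takes one backward pass, and each point is pushed and popped at most once. The algorithm stops at $x=L$ at the latest. This gives the time bound.

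Suppose that $1\ge s_1\ge\dots\ge s_k>0$. Then the stack describes a random threshold as in Step 1, and $B_i=1+\mathbb E[\min\{T,q_i\}]$. The cost $\mathbb E[\bar A_T(z)]$ equals $\ell_i(z)$ on $(q_{i-1},q_i]$, and equals $B_k$ for $z>q_k$. We claim that the following hold between iterations:

- $1\ge s_1\ge\dots\ge s_k>0$;
- $h_i<1$ and $\ell_i(q_i)=U(q_i)$ for $1\le i\le k$;
- all processed constraints are satisfied.

Consider Step 4. Steps 2 and 3 ensure that $x<q_k+1$, and the choice of $s$ makes the constraint at $x$ tight.

We check that $s\le s_k$. If $k=0$, then $x<m$, so $U(x)\ge x$ and $s\le1$. If $k\ge1$, the loop ended with $B_k-s_k(1+q_k-x)=\ell_k(x)\le U(x)$, which gives $s\le s_k$.

If nothing was popped, then $s>0$ by Step 1, and the costs at earlier horizons are unchanged. Otherwise, let $\ell'(z)=B_k-s'(1+q_k-z)$ be the line of the last popped triple. Since $\ell'(x)>U(x)$, we have $s>s'>0$. The new cost on $(q_k,x]$ is therefore at most $\ell'$.

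Now $\ell'(z)$ is the cost that the old threshold would have if its purchases after time $q_k$ were cancelled. Cancelling them cannot increase the cost at any $z\le q_k+1$. Hence the new cost on $(q_k,x]$ is at most the old one. Costs up to $q_k$ do not change, and the claim follows.

A return in Step 1 is thus correct, because all later bounds are at least $B_k$.

For Steps 2 and 3, tightness gives $U(q_i)=B_i-s_i$, and hence
$$
B_{i-1}=h_iU(q_i)+(1-h_i)B_i.
$$
For a chain with points $q_1,\dots,q_j$, induction yields
$$
1=B_0=\mathbb E[U(\xi)\mathbf 1_{\xi\le q_j}]+\Pr[\xi>q_j]\,B_j.
$$
Since $\Pr[\xi>q_j]>0$, it suffices to show that $\mathbb E[U(\xi)\mid\xi>q_j]<B_j$.

In Step 2, $j=k$ and $U(x)<B_k$ by Step 1. In Step 3, $j=k-1$ and $q_k<q_{k-1}+1\le x<\min\{q_k+1,L\}$. So the chain is well defined, and $x$ has positive probability. As $U(q_k)=\ell_k(q_k)$ and $U(x)<\ell_k(x)$, the conditional expectation is less than $\ell_k(q_{k-1}+1)=B_{k-1}$. ∎

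*Proof of Theorem 2.* Let $D$ be the right-hand side of (1). The chain $\xi\equiv L$ shows that $D\ge0$. If $\nu$ has distance $d$ and $\mathbb E[1/v(\xi)]$ is finite, Lemma 8 gives
$$
1-\mathbb E[I(\xi)]\le\mathbb E[A_T(\xi)-I(\xi)]\le d\,\mathbb E[1/v(\xi)].
$$
Hence $D\le d_{\rm rand}$. Also $d_{\rm rand}\le1$, since buying at the original time $b$ is $2$-competitive.

For the converse, partition $[0,L)$ into cells $[z_{j-1},z_j)$ of length $\eta_j=\varepsilon\min\{z_{j-1}+a,1\}$, shortening the last cell if necessary. There are $O(r/\varepsilon)$ cells, and $\eta_j$ is nondecreasing. In each cell, choose a point $x_j$ whose weight $w$ is at least $1-\varepsilon$ times the supremum on the cell. Every $z$ in that cell then satisfies
$$
v(z)\le\tfrac{1+\varepsilon}{1-\varepsilon}\,v(x_j)\le(1+4\varepsilon)\,v(x_j),
\qquad v(z)\,\eta_j\le\varepsilon.\tag{2}
$$

For $d>0$, apply Lemma 9 to $L$ and the nonzero points $x_j$, with $U=I+d/v$. The corresponding constraint at $0$ holds automatically. If a chain is returned, then $d<D$.

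Suppose instead that a random threshold $T$ is returned. Let $T'$ be the right endpoint of the cell containing $T$. For $z\in[z_{j-1},z_j)$, we claim that
$$
A_{T'}(z)\le\bar A_T(x_j)+\eta_j.
$$
If $T<z_{j-1}$, the two costs are $T'+1$ and $T+1$, and $T'-T\le\eta_j$. Otherwise, $A_{T'}(z)=z$ and $\bar A_T(x_j)\ge z_{j-1}$. The claim holds in both cases.

We also have $I(z)\ge I(x_j)-\eta_j$. By (2), the weighted gap of $T'$ at $z$ is at most $(1+4\varepsilon)d+2\varepsilon$. At $L$, it is at most $d+\varepsilon$.

Every $d>D$ yields a threshold. Letting $d\downarrow D$ and $\varepsilon\downarrow0$ proves (1).

Finally, the points $x_j$ can be found in time $O(n+r/\varepsilon)$. Binary search on $(0,2]$ finds a successful $d\le D+\varepsilon$ in $O(\log(1/\varepsilon))$ rounds. The resulting distance is at most $D+9\varepsilon$, and we rescale $\varepsilon$. ∎

### A.2 Proof of Corollary 3

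We introduce notation that is also used in Appendix A.3. Let $\rho_T(x)=A_T(x)-I(x)$. For a finite measure $\pi$ on $[0,L]$, put
$$
R(x)=\int\rho_T(x)\,d\pi(T),\qquad F(x)=\pi([0,x]),\qquad G(x)=\int_0^xF=\int(x-T)^+d\pi(T).
$$
Call a horizon $x$ *early* if $x<m$, or if $x=1\le L$. For early $x$,
$$
\rho_T(x)=(T+1-x)\,\mathbf 1_{T\le x},\qquad R(x)=F(x)-G(x).\tag{3}
$$
For $x\in[m,L]$,
$$
\rho_T(x)=T\,\mathbf 1_{T\le x}+(x-1)\,\mathbf 1_{T>x}.\tag{4}
$$
In particular, $R$ is nondecreasing on $[m,L]$.

*Proof of Corollary 3.* Here $1/v(x)=\min\{x+a,1\}$. Let $d=1/((1+a)e-e^a)$, and take the distribution with
$$
F(x)=\begin{cases}d\,((1+a)e^x-1),&0\le x\le1-a,\\ e^{x-1},&1-a\le x\le1.\end{cases}
$$
The two expressions agree at $1-a$. By (3) and (4), $R(x)=d\min\{x+a,1\}$, so the distance is $d$.

Conversely, let $\xi$ have density $e^{-x}$ on $[0,1)$ and mass $1/e$ at $L$. Then $\mathbb E[A_T(\xi)]$ equals $1$ for $T\le1$, and is larger for $T>1$. Moreover, $\mathbb E[I(\xi)]=1-1/e$ and $\mathbb E[1/v(\xi)]=1+a-e^{a-1}$. Every distribution therefore has distance at least $e^{-1}/(1+a-e^{a-1})=d$.

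The strict inequality in the statement holds because $(1+a)e-e^a$ is increasing on $[0,1]$. ∎

### A.3 Proof of Theorem 4

**Lemma 10.** *The function $g$ is convex, and $g'\ge1+g$ on $[0,1)$. For $0\le h\le x\le1$,*
$$
g(x-h)\le(1-h)\,(g(x)-h).\tag{5}
$$

*Proof.* On $[0,\ln2)$, we have $g'=1+g$ and $0<g''\le2$. On $(\ln2,1)$, implicit differentiation gives
$$
g'=1+\frac1{2-g}\ge1+g,\qquad g''=\frac{g'}{(2-g)^2}\ge2.
$$
Both one-sided derivatives at $\ln2$ equal $2$. This proves the first two assertions.

Fix $x$, and let $\Delta(h)=(1-h)(g(x)-h)-g(x-h)$. Then
$$
\Delta'(h)=g'(x-h)-g(x)-1+2h,\qquad\Delta''(h)=2-g''(x-h).
$$
With $h_0=(x-\ln2)^+$, the function $\Delta$ is concave on $[0,h_0]$ and convex on $[h_0,x]$.

Let $\beta=(g(x)-1)^+$. If $x\le\ln2$, then $\beta=0$. Otherwise $x-\beta=\ln(2-\beta)$, so $g(x-\beta)=1-\beta$ and $g'(x-\beta)=2-\beta$. In both cases, $\beta\in[h_0,x]$ and $\Delta(\beta)=\Delta'(\beta)=0$. Convexity gives $\Delta\ge0$ on $[h_0,x]$. Since $\Delta(0)=0$, concavity gives $\Delta\ge0$ on $[0,h_0]$. ∎

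**Upper bound.** It suffices to prove the pointwise statement. Suppose that it fails for some $\nu$ and $K>0$, and use the notation of Appendix A.2 for $\pi=K\nu$. Then every threshold $T\in[0,L]$ has a *witness*, namely a horizon $x$ with
$$
0\le R(x)<\rho_T(x).
$$
We show that $K\le\kappa$. Let
$$
x^*=\max\{x\in[0,m]:G(x)\le g(x)\},
$$
which exists by continuity, since $G(0)=g(0)=0$.

*Claim.* If $x^*<m$, then the threshold $x^*$ has no early witness.

Suppose that $x$ is an early witness. By (3), $x=x^*+h$ with $0\le h<1$, and $F(x)<G(x)+1-h$. If $h>0$, then
$$
G(x)\le G(x^*)+hF(x)\le g(x^*)+hG(x)+h(1-h).
$$
By (5), $G(x)\le h+g(x^*)/(1-h)\le g(x)$, which contradicts the maximality of $x^*$. If $h=0$, the right derivative of $G$ at $x^*$ is $F(x^*)<1+g(x^*)\le g'(x^*)$. So $G\le g$ just to the right of $x^*$, again a contradiction. This proves the claim.

Consequently, if $x^*<m$, then $x^*$ has a witness $x\ge m$. By (4), $R(m)\le R(x)<\rho_{x^*}(x)=x^*$, that is,
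$$
R(m)<x^*.\tag{6}
$$

**Case 1: $L<1$.** Inequality (6) also holds if $x^*=L$, because the only possible witness of the threshold $L$ is $L$ itself. Thus $x^*>0$ and
$$
x^*>R(L)=\int T\,d\pi\ge\int\min\{T,x^*\}\,d\pi=Kx^*-G(x^*).
$$
Since $g$ is convex and $g(0)=0$, we obtain $K<1+g(x^*)/x^*\le1+g(L)/L$.

**Case 2: $L\ge1$.** If $x^*<1$, then (6) makes $1$ an early witness of $x^*$, contrary to the claim. Hence $x^*=1$ and $G(1)\le2$. Since $K=G(1)+\int\min\{T,1\}\,d\pi$, it remains to prove
$$
\int\min\{T,1\}\,d\pi\le2-e^{1-L}.\tag{7}
$$

Write $S(c)=\pi((c,L])$. We first find $c\in[1,L]$ such that
$$
R(z)\le z\ \text{ for all }z\in[1,c),\qquad R(c)+S(c)\le c.\tag{8}
$$
Let $Z=\{x\in(1,L]:R(x)<x-1\}$. A witness of a threshold $z\ge1$ that is smaller than $z$ must belong to $Z$. So if no element of $Z$ is smaller than $z$, then $z$ has a witness $x\ge z$, and $R(z)\le R(x)<z$.

If $Z$ is empty, take $c=L$. Otherwise, take $c\in Z$ with $c<\inf Z+1$. The preceding argument covers $z\le\inf Z$. For $\inf Z<z<c$, we have $R(z)\le R(c)<c-1<z$. Moreover, $(c-1)S(c)\le R(c)<c-1$, so $S(c)<1$. This gives (8).

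By (4), every $T\in[0,L]$ satisfies
$$
\min\{T,1\}=\int_1^ce^{1-z}\rho_T(z)\,dz+e^{1-c}\big(\rho_T(c)+\mathbf 1_{T>c}\big).
$$
This is immediate for $T\le1$. For $T>1$, it follows from $\int_1^t(z-1)e^{1-z}dz=1-te^{1-t}$ with $t=\min\{T,c\}$. Integrating against $\pi$ and using (8),
$$
\int\min\{T,1\}\,d\pi\le\int_1^cze^{1-z}dz+ce^{1-c}=2-e^{1-c}\le2-e^{1-L}.
$$
This proves (7) and the upper bound.

**Lower bound.** Fix $\tau\in(0,m]$, and put $\beta=m-\tau$. Define $\pi$ on $[0,m)$ by the nondecreasing function
$$
F(x)=\begin{cases}e^x,&0\le x<\tau,\\[2pt] 1+\dfrac{e^\tau-1}{1-\beta},&\tau\le x<m.\end{cases}
$$
Then
$$
\gamma:=G(m)=\beta+\frac{e^\tau-1}{1-\beta},\qquad F(m^-)=\gamma+1-\beta.
$$
By (3), $R=1$ on $[0,\tau)$, and $R$ decreases on $[\tau,m)$ to $R(m^-)=1-\beta>0$. We complete $\pi$ as follows.

- If $L<1$, add an atom at $L$ that brings the total mass to $K=1+\gamma/L\ge F(L^-)$. Then $R(L)=KL-\gamma=L$.
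- If $L\ge1$, add an atom of mass $\beta$ at $1$, and density $e^{x-L}$ on $(1,L]$. The total mass is $K=\gamma+2-e^{1-L}$. We have $R(1)=1$, and (4) gives $R'(x)=e^{x-L}+\pi((x,L])=1$ on $(1,L)$.

In both cases, $R(x)=x$ on $[m,L]$.

Let $\omega=\inf R>0$. For $x\in[0,L]$, choose
$$
w(b(x+a))=\frac{\omega\min\{x+a,1\}}{R(x)},
$$
and extend $w$ by constants on both sides. Then $w\le1$ and $v=\omega/R$, so $\pi/K$ has distance $\omega/K$.

Every deterministic threshold $T$ has distance at least $\omega$. If $T<\tau$ or $T\ge m$, this follows from $\rho_T(T)=R(T)$. If $\tau\le T<m$, let $x\uparrow m$, and note that $\rho_T(x)/R(x)\to(T+1-m)/(1-\beta)\ge1$. The gain is therefore at least $K$.

It remains to choose $\tau$.

- If $L\le\ln2$, take $\beta=0$. Then $\gamma=g(L)$.
- If $\ln2<L<1$, take $\beta=g(L)-1$. Then $\tau=\ln(2-\beta)$ and $\gamma=\beta+1=g(L)$.
- If $L\ge1$, let $\tau\downarrow0$. Then $\gamma=1-\tau+(e^\tau-1)/\tau\to2$.

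In each case, $K$ equals or tends to $\kappa$.

Finally, for any $L$, the choice $\beta=0$ gives $\gamma=e^m-1$. The resulting weight is nondecreasing up to $y=b(m+a)$ and nonincreasing after it. This proves the statement on bitonic weights. ∎

## B Details from Section 4

*Proof of Theorem 5.* For a finite measure $\nu$ on $[t_1,t_2]$, let
$$
\Phi_\nu(x)=\int\Big(1-\frac1T\Big)\mathbf 1_{T\le x}\,d\nu(T).
$$
Since $\int_T^{t_2}(x-1)^{-2}dx+\frac{t_2}{t_2-1}=\frac T{T-1}$, Fubini's theorem gives
$$
\nu([t_1,t_2])=\int_{t_1}^{t_2}\frac{\Phi_\nu(x)}{(x-1)^2}\,dx+\frac{t_2\,\Phi_\nu(M)}{t_2-1}.\tag{9}
$$
If $\nu$ is a probability distribution, then for $x\ge t_1$,
$$
\mathrm{gap}_\nu(x)=x\Big(1-\Phi_\nu(x)-\frac1{\min\{x,t_2\}}\Big).
$$
The function $\Phi_\nu$ is nonnegative and nondecreasing. Hence $d_{\max}(\nu)\le d$ if and only if $\Phi_\nu\ge\Phi_d$ on $[t_1,M]$. By (9), this requires $P(d)\le1$.

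Conversely, suppose that $P(d)\le1$. The measure $\nu=\frac t{t-1}\mathrm d\Psi_d(t)$ has $\Phi_\nu=\Psi_d\ge\Phi_d$. Its mass is $P(d)$ by (9), because $\Psi_d=\Phi_d$ almost everywhere on $[t_1,t_2]$. Adding the remaining mass at $t_2$ can only increase $\Phi_\nu$, so the distance is at most $d$. The minimum in the statement is attained, since $P$ is right-continuous by monotone convergence.

For the gain, let $T$ be a median of $\nu$. If $x<T$, every threshold at least $T$ has the same gap at $x$ as $T$. If $x\ge T$, every threshold at most $T$ has a gap at least that of $T$. Each of these sets has probability at least $1/2$, and all gaps are nonnegative. Thus $\mathrm{gap}_T\le2\,\mathrm{gap}_\nu$ everywhere.

For tightness, take $y\in(t_1,t_2]$ and put $\eta=y/t_1-1$. Let $w=\eta/(y-1)$ on $[t_1,y)$, let $w(y)=1$, and let $w=0$ elsewhere. This weight is bitonic.

The threshold $t_1$ has weighted gap $\eta$ at $y$. Every larger threshold has weighted gap $\eta(t_1-1)/(y-1)$ at $t_1$. The uniform distribution on $\{t_1,y\}$ has distance at most $\frac\eta2\big(1+\frac\eta{y-1}\big)$. Hence $d_{\rm det}/d_{\rm rand}\to2$ as $y\downarrow t_1$. ∎

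## C Details from Section 5

*Proof of Theorem 6.* For a finite measure $\nu$ on $[1,2)$, let $Y_\nu(x)=\int d\nu(\lambda)/c_\lambda(x)$. This function is nonincreasing, and
$$
Y_\nu(2x)=\tfrac12Y_\nu(x),\qquad\int_x^{2x}Y_\nu=\nu([1,2)).\tag{10}
$$
These properties hold for a single schedule, and therefore for every $\nu$. For a probability distribution, $\mathrm{gap}_\nu(x)=2(xY_\nu(x)-1)$.

If $d_{\max}(\nu)\le d$, then for all $z\le2^ix$ with $w(z)>0$,
$$
Y_\nu(x)=2^iY_\nu(2^ix)\le2^iY_\nu(z)\le\frac{2^i}z\Big(1+\frac d{2w(z)}\Big).
$$
So $Y_\nu\le Y_d$, and (10) gives $Q(d)\ge1$.

Conversely, suppose that $Q(d)\ge1$. By its definition, $Y_d$ is finite and nonincreasing, and $Y_d(2x)=Y_d(x)/2$. The function $Y(x)=Y_d(x^+)/Q(d)$ has the same properties. It is also right-continuous, is at most $Y_d$, and has integral $1$ on $[1,2]$.

Let $\zeta=-\mathrm dY$. Then $Y(x)=\zeta((x,\infty))$, and $\zeta(2E)=\zeta(E)/2$ for Borel sets $E$. Put $d\nu(\lambda)=\lambda\,d\zeta(\lambda)$ on $[1,2)$. From the identity
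$$
\frac1{c_\lambda(x)}=\sum_{i:\ \lambda2^i>x}\frac1{\lambda2^i},
$$
we obtain
$$
Y_\nu(x)=\sum_{i\in\mathbb Z}\zeta\big([2^i,2^{i+1})\cap(x,\infty)\big)=Y(x).
$$
By (10), $\nu$ is a probability distribution. Taking $i=0$ and $z=x$ in the definition of $Y_d$ shows that its distance is at most $d$. The minimum in the statement is attained, since $Q$ is right-continuous by dominated convergence.

For the gain, let $\theta=1/\ln2-1$ and fix a distribution $\nu$. By (10), the continuous function $x\mapsto\int_1^xY_\nu-\log_2x$ is invariant under doubling. It therefore has a global maximizer $u$. Let $A$ be the schedule that completes a contract at time $u$.

Take $z\in[u/2,u)$, and put $p=u/z\in(1,2]$. Then $\mathrm{gap}_A(z)=2(2/p-1)$. By the choice of $u$,
$$
(u-z)\,Y_\nu(z)\ge\int_z^uY_\nu\ge\log_2p,
\qquad\text{so}\qquad
zY_\nu(z)\ge\frac{\log_2p}{p-1}.
$$
Consider
$$
f(p)=\log_2p-(p-1)\big(1+\theta(2/p-1)\big).
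$$
We have $f(1)=f(2)=0$ and
$$
f'(p)=\frac{(p-1)\,(2\theta-(1-\theta)p)}{p^2}.
$$
Thus $f$ first increases and then decreases on $[1,2]$, so $f\ge0$ there. It follows that $zY_\nu(z)-1\ge\theta(2/p-1)$, that is, $\mathrm{gap}_\nu(z)\ge\theta\,\mathrm{gap}_A(z)$. Both gaps are invariant under doubling, so this holds for all $z>0$. The gain is therefore at most $1/\theta=\ln2/(1-\ln2)$.

For $w\equiv1$, every deterministic schedule has distance $2$. In this case $Y_d(x)=(1+d/2)/x$, so $d_{\rm rand}=2\theta$, and the bound is attained. ∎

*Proof of Corollary 7.* Rescale time so that the range is $[1,q]$, where $1<q\le2$. On $[1,2)$, we have $Y_d(x)=(1+d/2)/\min\{x,q\}$. Therefore
$$
Q(d)=(1+d/2)\,(\ln q+2/q-1).
$$
Solving $Q(d)=1$ gives $2+d=2q/(q\ln q-q+2)$. The denominator exceeds $1$ for every $q>1$. ∎
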